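# Optimal price systems for the Black–Scholes market with transaction costs and utility-independent bounds on option prices

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Black–Scholes market with several stocks and a small proportional spread $L$, each utility maximizer values derivatives by his own optimal price system. We show that the market price of risk of this system is at most twice the Sharpe ratio of the market, up to a term of order $\sqrt L$ in mean square. It follows that the marginal price of a Lipschitz claim is within $C\sqrt L$ of its Black–Scholes price, where $C$ does not depend on the utility function, the wealth or the horizon. The utilities satisfy the usual conditions and have bounded relative risk aversion, with an arbitrary bound. For one stock with drift $\mu>0$ and volatility $\sigma$, marginal prices of convex Lipschitz claims lie between the Black–Scholes prices with volatilities $\sigma\pm\sqrt{\mu L/2}$, up to $O(L\log(1/L))$. For calls and puts, nearly risk neutral investors with long horizons reach $\sigma+\sqrt{\mu L/3}$, so the order $\sqrt L$ is exact.

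## 1. Introduction

Price systems are the dual variables of a market with transaction costs. Chiang, Shiu and Sheu [6] treated them as controlled processes, with the shadow price as a state variable. They used this description for superreplication and for utility maximization in the binomial model.

With continuous trading, superreplication gives no useful price: the cheapest superhedge of a call is one share, however small the costs [21]. Utility maximization selects one price system. An investor with utility $U$ and optimal terminal wealth $G$ gives a claim $H$ the marginal price [13]

$$\pi(H)=\frac{E[U'(G)H]}{E[U'(G)]}. \tag{1.1}$$

This price depends on preferences, which are not observed. We ask how far it can be from the Black–Scholes price when the investor is arbitrary.

The market has $d$ stocks with constant coefficients and a small logarithmic spread $L$. An investor starts with cash and maximizes the utility of terminal wealth. His utility satisfies the Inada and asymptotic elasticity conditions and has bounded relative risk aversion. For a Lipschitz claim, which may depend on the whole path, we prove

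$$\sup_{\text{investors}}|\pi(H)-\pi^{BS}(H)|\le C\sqrt L. \tag{1.2}$$

Hence a trade in the claim between two such investors, of any size, can be acceptable to both only at a unit price within $C\sqrt L$ of the Black–Scholes price.

For one stock with drift $\mu>0$ and a convex Lipschitz payoff, the bound is explicit. Up to an error $O(L\log(1/L))$, all marginal prices lie between the Black–Scholes prices with volatilities

$$\sigma-\sqrt{\mu L/2}\quad\text{and}\quad\sigma+\sqrt{\mu L/2}. \tag{1.3}$$

For $\mu=5\%$ and $L=0.1\%$, this is half a volatility point on each side. For calls and puts, the power utilities of [6] reach $\sigma+\sqrt{\mu L/3}$. So the rate in (1.2) is exact, and the best constant at the upper end lies between $1/\sqrt3$ and $1/\sqrt2$. We do not determine this constant, and we prove no attainment result for the lower end.

The proof starts from a property recorded in [6, Theorem 6]: the value is monotone in the remaining time. We show that this property constrains the controls of every optimal price system. Roughly, its market price of risk cannot exceed twice the Sharpe ratio. Cochrane and Saá-Requejo [7] impose a cap of this kind as an assumption. Here it follows from optimality.

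For a fixed exponential utility, the price correction has the smaller order $L^{2/3}$; see [22], [2] and, for marginal prices, the formal expansion in [17]. Indifference prices of a fixed quantity do not converge uniformly in the risk aversion [1].

Bounds valid for classes of utilities were developed by Constantinides and Zariphopoulou [9], [10] and by Constantinides and Perrakis [8], which is the closest earlier work. The call bound of [8] that holds at every trading frequency is $e^{L-\mu T_0}E[(S_{T_0}-K)^+]$, and it stays away from the Black–Scholes price as $L\to0$. Perrakis and Czerwonko have proposed a lower bound of Black–Scholes type for calls on one stock; see [20]. We know of no earlier two-sided bound that is uniform in the utility and closes as $L\to0$, even for one stock.

Section 2 describes the market, and Section 3 constructs the optimal price system. Section 4 proves the constraint on its controls. We obtain (1.2) in Section 5 and (1.3) in Section 6. Section 7 treats power utility.

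## 2. Black–Scholes market with several stocks

Let $W$ be the $d$-dimensional Brownian motion on Wiener space, with augmented filtration $\{\mathcal F_t\}$. The bond price is $S^0=1$, and

$$dS^i=S^i(\mu_i\,dt+\sigma_i\cdot dW),\qquad i=1,\dots,d.$$

The matrix $\sigma$ with rows $\sigma_i^{\top}$ is invertible. Put $\theta=\sigma^{-1}\mu$, so that $|\theta|$ is the Sharpe ratio of the market. The risk neutral measure is $Q^*$, and $\pi^{BS}(H)=E^{Q^*}[H]$.

Stock $i$ is bought at $(1+\lambda_0)S^i$ and sold at $(1-\lambda_1)S^i$, where $\lambda_0>0$ and $0<\lambda_1<1$. Put

$$L=\log\frac{1+\lambda_0}{1-\lambda_1}.$$

A strategy $\varphi=(\varphi^0,\dots,\varphi^d)$ gives the numbers of units held. It satisfies

$$d\varphi^i=dI^{i,+}-dI^{i,-},\qquad d\varphi^0=\sum_{i=1}^dS^i\big((1-\lambda_1)\,dI^{i,-}-(1+\lambda_0)\,dI^{i,+}\big),$$

with $I^{i,\pm}$ adapted, nondecreasing and right continuous. The values of the holdings are $Z=(X,Y)$, where $X=\varphi^0$ and $Y^i=\varphi^iS^i$. The liquidation value is

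$$\ell(x,y)=\min\{x+r\cdot y:\ r\in[1-\lambda_1,1+\lambda_0]^d\}.$$

A strategy is admissible if $\ell(Z_t)\ge0$ for all $t$.

**Definition.** Fix a maturity $T_0>0$. An *investor* is a triple $(U,x,T)$, where $x>0$ is his initial cash, $T\ge T_0$ is his horizon, and $U\in C^2(0,\infty)$ satisfies $U'>0$, $U''<0$, $U'(0+)=\infty$, $U'(\infty)=0$ and

$$\limsup_{w\to\infty}\frac{wU'(w)}{U(w)}<1,\qquad K_U:=\sup_{w>0}\frac{-wU''(w)}{U'(w)}<\infty. \tag{2.1}$$

For $\ell(z)>0$, let $V(\tau,z)$ be the supremum of $E[U(\ell(Z_\tau))]$ over admissible strategies with $Z_{0-}=z$. It does not depend on $S_0$. By (2.1), $U$ grows at most like a power smaller than one, so $V$ is finite by comparison with the frictionless market. It is concave, hence continuous, in $z$. An investor may liquidate early and keep the cash, so

$$V(\tau,z)\le V(\tau',z)\qquad\text{for }\tau\le\tau'. \tag{2.2}$$

Throughout, $C$ and $L_0$ denote positive constants that depend only on $\mu,\sigma,S_0,T_0$ and may change from line to line. They never depend on the investor.

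## 3. Price systems and marginal prices

**Definition.** A *local price system* is a vector $\rho=(\rho^0,\dots,\rho^d)$ of positive local martingales on $[0,T]$ such that

$$R^i:=\frac{\rho^i}{\rho^0S^i}\in[1-\lambda_1,1+\lambda_0],\qquad i=1,\dots,d.$$

It is a *price system* if its components are martingales.

We have $d(\rho\cdot\varphi)=\varphi_-\cdot d\rho+\rho\cdot d\varphi$ and $\rho\cdot d\varphi\le0$. Also $\rho\cdot\varphi\ge\rho^0\ell(Z)$. So $\rho\cdot\varphi$ is a nonnegative supermartingale when $\varphi$ is admissible.

**Theorem 1** ([4], [19]).

(a) *An $\mathcal F_T$-measurable $H\ge0$ is dominated by $\ell(Z_T)$ for some admissible strategy starting from cash $x$ if and only if $E[\rho^0_TH]\le x\rho^0_0$ for all price systems.*

(b) *Every investor has an optimal strategy. Its terminal wealth $G=\ell(Z_T)$ is unique and positive. There are $\xi>0$, price systems $\rho^{(n)}$ with $\rho^{(n),0}_0=\xi$, and random variables $0\le h_n\le\rho^{(n),0}_T$ such that*

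$$E[GU'(G)]=x\xi,\qquad h_n\to U'(G)\ \text{in probability}.$$

Part (a) is [4, Theorem 4.1]; since prices are continuous, strategies may be taken right continuous. By (a) and the bipolar theorem [3], the claims attainable from cash 1 and the closed solid hull of the convex set $\{\rho^0_T/\rho^0_0\}$ are polar to each other. Part (b) is then [19, Theorem 3.2].

From now on $\varphi$, $Z$ and $G$ refer to the optimal strategy. For one stock, results like the next lemma are proved in [12].

**Lemma 2.** *We have $\ell(Z_t)>0$ for all $t$. There is a local price system $\rho$ with*

$$\rho^0_0=\xi,\qquad \rho^0_T=U'(G),\qquad \rho_t\cdot\varphi_t=E[GU'(G)|\mathcal F_t],\qquad \rho\cdot d\varphi=0. \tag{3.1}$$

*Proof.* The density process of $Q^*$, together with any constant $R$ in the allowed cube, gives a price system. Using the vertices of the cube, we get

$$\ell(Z_t)\ge G^*_t:=E^{Q^*}[G|\mathcal F_t].$$

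The process $G^*$ is continuous and positive. For large $k$, let $\tau_k$ be the first time that $G^*_t\le1/k$ or $|S_t|\ge k$, capped at $T$. Almost surely $\tau_k=T$ for all large $k$.

Put $\Pi_t=E[GU'(G)|\mathcal F_t]$ and $\Pi^n=\rho^{(n)}\cdot\varphi$. For a stopping time $\tau$ we have $\Pi^n_\tau\ge E[h_nG|\mathcal F_\tau]$. Dominated convergence gives $E[(\Pi_\tau-\Pi^n_\tau)^+]\to0$. Since $E[\Pi^n_\tau]\le x\xi=E[\Pi_\tau]$, it follows that $\Pi^n_\tau\to\Pi_\tau$ in $L^1$. From $h_nG\le\rho^{(n),0}_TG\le\Pi^n_T$ we also get $\rho^{(n),0}_T\to U'(G)$ in probability.

Now $\rho^{(n),0}_{\tau_k}\le k\Pi^n_{\tau_k}$, and $S$ is bounded up to $\tau_k$. So the vectors $\rho^{(n)}_{\tau_k}$ are uniformly integrable in $n$. Along a diagonal subsequence they converge weakly in $L^1$ for every $k$.

Conditional expectations and the linear inequalities defining a price system pass to weak limits. The limits therefore define a nonnegative local martingale $\rho$ that satisfies these inequalities, with $\rho^0_0=\xi$ and $\rho^0_T=U'(G)$. It is positive, because it is a supermartingale with positive terminal value.

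The supermartingale $\rho\cdot\varphi$ starts at most at $x\xi$ and ends at least at $GU'(G)$. Hence it equals $\Pi$, and its decreasing part $\int\rho\cdot d\varphi$ vanishes. □

We call $\rho$ an optimal price system. Let $Q$ be the probability with density proportional to $U'(G)$. Then (1.1) reads $\pi(H)=E^Q[H]$.

## 4. Optimal price systems and the length of the horizon

As in [6], we describe $\rho$ by the states $\rho^0,R$ and by controls. The controls are the $\mathbb R^d$-valued processes $\kappa,\eta^1,\dots,\eta^d$ in

$$d\rho^0=-\rho^0\kappa\cdot dW,\qquad dR^i=(\cdots)\,dt+R^i\eta^i\cdot dW.$$

Thus $\kappa$ is the investor's market price of risk. Write $|\eta|^2=\sum_i|\eta^i|^2$, and put

$$D=\rho^0(1,R^1,\dots,R^d),\qquad M_t=E[U(G)|\mathcal F_t].$$

Note that $D\cdot Z=\rho\cdot\varphi$.

**Lemma 3.** *For each $s\le T$, almost surely,*

$$V(T-s,z)\le M_s+D_s\cdot(z-Z_s)\quad\text{for all $z$ with }\ell(z)>0. \tag{4.1}$$

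*For $s<t\le T$ and $\varepsilon\ge0$, almost surely,*

$$D_s\cdot(Z_t-Z_s)-(M_t-M_s)\ge\varepsilon(D_t-D_s)\cdot Z_t-K_U\varepsilon^2D_t\cdot Z_t. \tag{4.2}$$

*Proof.* Start any admissible strategy from $z$ at time $s$, driven by $W_{s+\cdot}-W_s$. Its terminal wealth $G'$ is independent of $\mathcal F_s$, and $E[\rho^0_TG'|\mathcal F_s]\le D_s\cdot z$. Take conditional expectations in

$$U(G')\le U(G)+\rho^0_T(G'-G)$$

and use (3.1). This gives (4.1) for rational $z$, and then for all $z$ by continuity.

By (2.1) and Taylor's formula, $U((1+\varepsilon)w)\ge U(w)+(\varepsilon-K_U\varepsilon^2)wU'(w)$. For almost every fixed path up to time $t$, the continuation of $(1+\varepsilon)\varphi$ is an admissible strategy starting from $(1+\varepsilon)Z_t$. Therefore

$$\begin{aligned}
M_t+(\varepsilon-K_U\varepsilon^2)D_t\cdot Z_t&\le V(T-t,(1+\varepsilon)Z_t)\\
&\le V(T-s,(1+\varepsilon)Z_t)\\
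&\le M_s+D_s\cdot((1+\varepsilon)Z_t-Z_s),
\end{aligned}$$

by (2.2) and (4.1). This is (4.2). □

**Theorem 4.** *For every investor, $dt\otimes P$-almost everywhere,*

$$|\kappa|\le2|\theta|+\|\sigma^{-1}\|\max_i|\sigma_i|\;|\eta|. \tag{4.3}$$

*Moreover $\kappa=0$ on $\{Y=0\}$. If $d=1$ and $\mu,\sigma>0$, then on $\{Y\ne0\}$*

$$0\le\kappa-\eta\le2\mu/\sigma. \tag{4.4}$$

The left inequality in (4.4) is a form of the monotonicity of marginal utility used in [8]. The upper bounds come from (2.2). The proof extracts second order information from a double stochastic integral, a device known from [5]. A trace inequality obtained from rescaled increments also appears in [23], for a consumption problem with power utility.

*Proof.* Let $\Gamma^i$ and $\beta$ be the coefficients of $dW$ in $dD^i$ and $dM$. Then $\Gamma^0=-\rho^0\kappa$ and $\Gamma^i=D^i(\eta^i-\kappa)$ for $i\ge1$. Define

$$m=\sum_{i=1}^d\mu_iD^iY^i,\qquad N=-\sum_{i=1}^dY^i\sigma_i(\Gamma^i)^\top.$$

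By Lebesgue's differentiation theorem and Fubini's theorem, almost every $s<T$ has the following two properties almost surely as $h\downarrow0$. First,

$$\int_s^{s+h}\big(|\Gamma_u-\Gamma_s|^2+|\beta_u-\beta_s|^2\big)\,du=o(h).$$

Second, the total variations of $\varphi$ and of the drift part of $D$ on $(s,s+h]$ are $O(h)$.

Fix such an $s$. Put $t=s+h$ and $B_r=(W_{s+rh}-W_s)/\sqrt h$. For every $h$, $B$ is a Brownian motion independent of $\mathcal F_s$. So a fixed functional of $B$ and of $\mathcal F_s$-measurable variables has a law that does not depend on $h$. If it is nonnegative up to $o_P(1)$, it is nonnegative almost surely.

Let $\Delta_h$ be the left side of (4.2). Taking $\varepsilon=0$ gives $\Delta_h\ge0$. Since $\rho\cdot d\varphi=0$ and $\rho,S$ are continuous,

$$\sum_{i=0}^dD^i_sS^i_t(\varphi^i_t-\varphi^i_s)=\sum_{i=0}^d\int_{(s,t]}(D^i_sS^i_t-\rho^i_u)\,d\varphi^i_u=o(h).$$

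Hence

$$\Delta_h=\sum_{i=1}^dD^i_s\varphi^i_s(S^i_t-S^i_s)-(M_t-M_s)+o(h). \tag{4.5}$$

At first order, this gives

$$0\le\Delta_h/\sqrt h=\Big(\sum_{i=1}^dD^i_sY^i_s\sigma_i-\beta_s\Big)\cdot B_1+o_P(1).$$

Thus $\beta=\sum_iD^iY^i\sigma_i$ almost everywhere. Substituting this in (4.5), we get

$$\Delta_h=m_sh-\sum_{i=1}^d\int_s^t(D^i_u\varphi^i_u-D^i_s\varphi^i_s)S^i_u\,\sigma_i\cdot dW_u+o(h).$$

Uniformly in $u\in[s,t]$,

$$(D^i_u\varphi^i_u-D^i_s\varphi^i_s)S^i_u=Y^i_s\,\Gamma^i_s\cdot(W_u-W_s)+o_P(\sqrt h).$$

Therefore

$$\Delta_h/h=m_s+\int_0^1(N_sB_r)\cdot dB_r+o_P(1), \tag{4.6}$$

and the main term is nonnegative almost surely.

Condition on $\mathcal F_s$ and write the integral in Stratonovich form. By the Stroock–Varadhan support theorem, the support of $\int_0^1(N_sB)\circ dB$ contains $\int_0^1(N_s\omega)\cdot d\omega$ for every smooth path $\omega$ starting at 0. So

$$m_s-\tfrac12\operatorname{tr}N_s+\int_0^1(N_s\omega)\cdot d\omega\ge0.$$

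Taking $\omega=0$ gives $\operatorname{tr}N_s\le2m_s$. Scaling $\omega$ shows that the integral is nonnegative. Closed loops run in both directions then show that $N_s$ is symmetric, and straight lines show that it is nonnegative definite. In particular, in the Hilbert–Schmidt norm,

$$|N_s|\le\operatorname{tr}N_s\le2m_s. \tag{4.7}$$

Put $y_i=R^iY^i$ and $e=\sigma^\top y$. Then

$$m=\rho^0\,\theta\cdot e,\qquad N=\rho^0\Big(e\kappa^\top-\sum_iy_i\sigma_i(\eta^i)^\top\Big).$$

By (4.7),

$$|e||\kappa|\le2|\theta||e|+\max_i|\sigma_i|\,|y||\eta|.$$

Since $|y|\le\|\sigma^{-1}\||e|$, we get (4.3) on $\{Y\ne0\}$. For $d=1$, (4.7) reads $0\le y\sigma(\kappa-\eta)\le2\mu y$, which gives (4.4).

On $\{Y_s=0\}$, (4.6) gives $\Delta_h/h=o_P(1)$. Take $\varepsilon=\sqrt h$ in (4.2) and divide by $h$. On this event we obtain

$$X_s\,\Gamma^0_s\cdot B_1\le K_U\,D_s\cdot Z_s\qquad\text{almost surely}.$$

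Here $X_s>0$ by Lemma 2, and $B_1$ is a standard Gaussian vector independent of $\mathcal F_s$. Hence $\Gamma^0_s=0$, that is, $\kappa_s=0$. □

## 5. Several stocks: a price bound independent of the utility

Put $\tilde W=W+\int\kappa\,dt$, and let $\hat S^i=R^iS^i=\rho^i/\rho^0$ be the shadow prices. Let $a^i$ be $\log R^i$ minus the midpoint of its allowed range, so that $|a^i|\le L/2$. Since $\rho^0$ and $\rho^i$ are local martingales, Itô's formula gives

$$\begin{aligned}
d\hat S^i&=\hat S^i(\sigma_i+\eta^i)\cdot d\tilde W,\\
da^i&=\big(b_i-\tfrac12|\eta^i|^2\big)dt+\eta^i\cdot d\tilde W,\qquad b_i=\sigma_i\cdot(\kappa-\eta^i)-\mu_i.
\end{aligned} \tag{5.1}$$

Theorem 4 limits the drift of $a^i$. A process with limited drift can stay in a short interval only if its volatility is small.

**Theorem 5.** *Let $L\le1$. For every investor, $\rho$ is a price system, and $\tilde W$ is a $Q$-Brownian motion. The variable $J=\int_0^{T_0}|\eta|^2dt$ satisfies*

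$$E^Q\big[\exp\big(J/(CL)\big)\big]\le2. \tag{5.2}$$

*Proof.* By (4.3), $\sum_i|b_i|\le C(1+|\eta|)$. The process $\sum_i(a^i)^2$ takes values in $[0,dL^2/4]$. Its drift with respect to $\tilde W$ is at least

$$|\eta|^2-L\sum_i|b_i|-\tfrac L2|\eta|^2\ge\tfrac14|\eta|^2-CL. \tag{5.3}$$

Let $\tau_n$ be the first time that $\int_0^t(|\kappa|^2+|\eta|^2)\,du$ reaches $n$, capped at $T$. Let $Q_n$ have density $\rho^0_{\tau_n}/\xi$. Girsanov's theorem and (5.3) give

$$E^{Q_n}\int_0^{\tau_n}|\eta|^2dt\le dL^2+CLT.$$

By (4.3), the entropies

$$E\Big[\frac{\rho^0_{\tau_n}}{\xi}\log\frac{\rho^0_{\tau_n}}{\xi}\Big]=\frac12E^{Q_n}\int_0^{\tau_n}|\kappa|^2dt$$

are bounded in $n$. So the $\rho^0_{\tau_n}$ are uniformly integrable and $\rho^0$ is a martingale. Then $dQ/dP=\rho^0_T/\xi$, and $\tilde W$ is a $Q$-Brownian motion.

Using (5.3) again, for $t\le T$ and stopping times $\tau\le t$,

$$E^Q\Big[\int_\tau^t|\eta|^2du\,\Big|\,\mathcal F_\tau\Big]\le dL^2+CLt. \tag{5.4}$$

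We use two facts from [18, Theorems 2.2 and 2.3]. Suppose that a continuous local martingale $\mathcal M$ has $E[\langle\mathcal M\rangle_\infty-\langle\mathcal M\rangle_\tau|\mathcal F_\tau]\le k$ for all $\tau$. Then its stochastic exponential is a martingale, and $E[\exp(\langle\mathcal M\rangle_\infty/2k)]\le2$.

With $t=T$, the first fact shows that $\hat S^i$ is a $Q$-martingale, so $\rho^i$ is a $P$-martingale. With $t=T_0$, the second gives (5.2). □

**Remark.** The dual problem is thus solved by a true price system. Such attainment is an assumption in [6, Theorem 2] and in [11].

**Theorem 6.** *Let $H=f(S)$, where $f$ is 1-Lipschitz for the supremum norm on paths over $[0,T_0]$. For $L\le L_0$ and every investor,*

$$|\pi(H)-\pi^{BS}(H)|\le C\sqrt L.$$

*Proof.* Let $\mathcal M=\int(\sigma_i+\eta^i)\cdot d\tilde W$. The Cauchy–Schwarz inequality gives

$$E^Q\big[e^{2\mathcal M_{T_0}-\langle\mathcal M\rangle_{T_0}}\big]\le E^Q\big[e^{6\langle\mathcal M\rangle_{T_0}}\big]^{1/2}.$$

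Since $\langle\mathcal M\rangle_{T_0}\le2|\sigma_i|^2T_0+2J$, this is at most $C$ for small $L$, by (5.2). Doob's inequality and $|\log R^i|\le L$ yield

$$E^Q\Big[\max_{t\le T_0}\big(|\hat S_t|^2+|S_t|^2\big)\Big]\le C. \tag{5.5}$$

Define $\tilde S^i_t=S^i_0\exp(\sigma_i\cdot\tilde W_t-|\sigma_i|^2t/2)$. Then $E^Q[f(\tilde S)]=\pi^{BS}(H)$. By (5.1),

$$\log\frac{S^i_t}{\tilde S^i_t}=a^i_0-a^i_t+\int_0^t\eta^i\cdot d\tilde W-\int_0^t\big(\sigma_i\cdot\eta^i+\tfrac12|\eta^i|^2\big)du.$$

By (5.2) and Doob's inequality, the maximum of its absolute value over $[0,T_0]$ has $L^2(Q)$ norm at most $C\sqrt L$. Since $|S^i-\tilde S^i|\le(S^i+\tilde S^i)|\log(S^i/\tilde S^i)|$, the estimate (5.5) gives

$$E^Q\Big[\max_{t\le T_0}|S_t-\tilde S_t|\Big]\le C\sqrt L.$$

The Lipschitz property of $f$ gives the result. □

The bound also applies to trades of finite size. Say that an investor *accepts* $q\in\mathbb R$ units of $H$ at the unit price $p$ if some strategy $\varphi'$ starting from cash $x-qp$ has

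$$G'=\ell(Z'_T)+qH\ge0,\qquad E[U(G')]\ge E[U(G)].$$

Here we allow any credit line of the form $\ell(Z'_t)\ge-k(1+\max_{u\le t\wedge T_0}|S_u|)$.

**Corollary 7.** *Let $H$ and $L$ be as in Theorem 6. If an investor accepts some $q>0$, then $p\le\pi(H)\le\pi^{BS}(H)+C\sqrt L$. If he accepts some $q<0$, then $p\ge\pi(H)\ge\pi^{BS}(H)-C\sqrt L$.*

*Proof.* The process $\rho\cdot\varphi'/\rho^0$ is a $Q$-local martingale minus an increasing process. It dominates $\ell(Z')$, which has a $Q$-integrable lower bound by (5.5). So $E^Q[\ell(Z'_T)]\le x-qp$. Since $E^Q[G]=x$,

$$0\le E[U(G')-U(G)]\le\xi E^Q[G'-G]\le\xi q(\pi(H)-p).$$

Now apply Theorem 6. □

## 6. One stock: a control problem for the volatility

In the rest of the paper $d=1$ and $\mu,\sigma>0$. The claim is $H=f(S_{T_0})$, where $f$ is convex and 1-Lipschitz. Let $\pi_s(f)$ be its Black–Scholes price with volatility $s$, and put

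$$\varepsilon_L=L\log(1/L),\qquad A=\int_0^{T_0}(\sigma+\eta)^2dt.$$

**Lemma 8.** *Consider any price system for which (5.5) holds, where $Q$ has density $\rho^0_{T_0}/\rho^0_0$. Let $\sigma/2\le s\le2\sigma$ and $L\le L_0$.*

(a) *If $Q(A>s^2T_0+C\varepsilon_L)\le CL^2$, then $E^Q[H]\le\pi_s(f)+C\varepsilon_L$.*

(b) *If $Q(A<s^2T_0-C\varepsilon_L)\le CL^2$, then $E^Q[H]\ge\pi_s(f)-C\varepsilon_L$.*

*Proof.* By a time change, on an extension of the space, $\hat S_{T_0}=\Xi_A$. Here $\Xi_r=\hat S_0e^{B_r-r/2}$, $B$ is a Brownian motion, and $A$ is a stopping time. The process $f(\Xi)$ is a submartingale.

For (a), put $r=s^2T_0+C\varepsilon_L$. Then $E^Q[f(\Xi_{A\wedge r})]\le E^Q[f(\Xi_r)]$, and

$$E^Q|\Xi_A-\Xi_{A\wedge r}|\le\|\Xi_A-\Xi_r\|_2\,Q(A>r)^{1/2}\le CL.$$

Also $E^Q|S_{T_0}-\hat S_{T_0}|\le CL$. Finally $|E^Q[f(\Xi_r)]-\pi_s(f)|\le C\varepsilon_L$, because the Black–Scholes price is Lipschitz in the initial price and in the volatility.

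For (b), put $r=s^2T_0-C\varepsilon_L$ and use $E^Q[f(\Xi_{A\vee r})]\ge E^Q[f(\Xi_r)]$ in the same way. Optional stopping is justified by (5.5). □

By Theorem 4, the drift $b$ in (5.1) satisfies $|b|\le\mu$ on $\{Y\ne0\}$, and $b=-\mu-\sigma\eta$ on $\{Y=0\}$. In both cases

$$|b|\le\mu+\sigma|\eta|. \tag{6.1}$$

This leads to a control problem: maximize $\int|\eta|\,dt$ subject to (6.1) and the state constraint $|a|\le L/2$.

**Theorem 9.** *For $L\le L_0$ and every investor,*

$$\pi_{\sigma-\sqrt{\mu L/2}}(f)-C\varepsilon_L\le\pi(H)\le\pi_{\sigma+\sqrt{\mu L/2}}(f)+C\varepsilon_L.$$

*Proof.* Put $c=\sqrt{\mu L/2}+L$ and $\chi(a)=\sqrt{c^2-\mu|a|}$. Define $\Phi\in C^2[-L/2,L/2]$ by

$$\Phi(0)=0,\qquad\Phi'(a)=-\operatorname{sgn}(a)\,\frac{c-\chi(a)}{\mu}.$$

Then $|\Phi'|\le c/\mu$ and $\Phi''=-1/(2\chi)$. For every real $\eta$,

$$\mu|\Phi'|+\tfrac12\eta^2\Phi''=c-\chi-\frac{\eta^2}{4\chi}\le c-|\eta|.$$

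Apply Itô's formula to $\Phi(a_t)$ and use (6.1). With $I=\int_0^{T_0}\Phi'(a)\eta\,d\tilde W$, we obtain

$$\Big(1-\frac{c\sigma}{\mu}\Big)\int_0^{T_0}|\eta|\,dt\le cT_0+\frac c\mu\Big(L+\frac J2\Big)+I. \tag{6.2}$$

By (5.2), $J\le C\varepsilon_L$ outside an event of $Q$-probability at most $2L^2$. The quadratic variation of the integral is at most $CLJ$. The exponential martingale inequality gives

$$Q(I>k\varepsilon_L,\ J\le C\varepsilon_L)\le\exp\big(-k^2\varepsilon_L/(CL)\big)\le L^2$$

for a suitable constant $k$. So, with $Q$-probability at least $1-3L^2$, (6.2) implies

$$|A-\sigma^2T_0|\le2\sigma\int_0^{T_0}|\eta|\,dt+J\le2\sigma T_0\sqrt{\mu L/2}+C\varepsilon_L.$$

Lemma 8 gives both inequalities. □

**Remark.** The condition in [6, Corollary 7] under which a cash holder does not enter the market becomes $T\le L/\mu$ in continuous time. This is also the time that a drift of size $\mu$ needs to cross the spread. The scale $\sqrt{\mu L}$ is the spread divided by the square root of this time.

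## 7. One stock: power utility and sharpness of the bound

We now take $U(x)=x^\gamma/\gamma$, as in [6], with $\gamma$ close to 1.

**Theorem 10.** *For $L\le L_0$ there is $\gamma\in(0,1)$, with $1-\gamma\le CL$, such that the following holds. If $f\ge0$ is convex and 1-Lipschitz, the marginal prices of the investors $(U,x,T)$ satisfy*

$$\liminf_{T\to\infty}\pi(H)\ge\pi_{\sigma+\sqrt{\mu L/3}}(f)-C\varepsilon_L.$$

The proof uses the stationary solution of Dumas and Luciano [14]. Its shadow price and the bound (7.4) below follow Gerhold, Guasoni, Muhle-Karbe and Schachermayer [15]. We construct the solution directly, because $\gamma$ varies with $L$. The leverage is at least of order $L^{-1/2}$, the order found in [16] for a different risk neutral criterion.

*Proof.* **Step 1: the stationary solution.** For small $\varepsilon>0$, put

$$\alpha=\frac{2\mu}{\sigma^2(\varepsilon+\varepsilon^2)},\qquad k(w)=\alpha(w-\varepsilon^2)(\varepsilon-w),\qquad\gamma=1-\alpha\varepsilon^3,\qquad g=\tfrac12\alpha\gamma\sigma^2.$$

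The integral

$$\int_{\varepsilon^2}^{\varepsilon}\frac{k(w)\,dw}{(1-w)(1-w+k(w))}=\frac{\mu\varepsilon^2}{3\sigma^2}(1+O(\varepsilon)) \tag{7.1}$$

is continuous in $\varepsilon$. Choose $\varepsilon$ so that it equals $L$. Then $\varepsilon=\sigma\sqrt{3L/\mu}+O(L)$ and $0<1-\gamma\le CL$.

Define $u_1$ by $e^{-u_1}=(1-\lambda_1)(1-\varepsilon^2)$. Solve

$$w'=1-w+k(w),\qquad w(u_1)=\varepsilon^2,$$

up to the point $u_2$ where $w(u_2)=\varepsilon$. Then $u_2-u_1=\varepsilon+O(\varepsilon^2)$. Put $F(u)=\exp\int_{u_1}^u(\gamma/w)$. Since $k(w)=-\alpha w^2+2\mu w/\sigma^2-(1-\gamma)$, we have

$$F''=(1-2\mu/\sigma^2)F'+\alpha\gamma F.$$

Let $\mathcal W$ be the wedge of points $z=(z^0,z^1)$ with $z^0<0<z^1$ and $u=\log(-z^1/z^0)\in[u_1,u_2]$. We have $\ell>0$ on $\mathcal W$. Put $v(z)=(-z^0)^\gamma F(u)$, and denote its partial derivatives by subscripts. Then

$$\tfrac12\sigma^2(z^1)^2v_{11}+\mu z^1v_1=gv,\qquad v_0=(-z^0)^{\gamma-1}(1-w)F'>0. \tag{7.2}$$

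The ratio $\bar R(u)=v_1/v_0=e^{-u}/(1-w)$ satisfies $(\log\bar R)'=k(w)/(1-w)$. By (7.1), $\bar R$ increases from $1-\lambda_1$ to $1+\lambda_0$. Its derivative vanishes at both ends.

Starting from cash $x$, buy stock to reach the point $\bar z\in\mathcal W$ with $u=u_2$. Afterwards sell at $u_1$ and buy at $u_2$, just enough to stay in $\mathcal W$. Sales raise $u$ and purchases lower it, because $\bar Re^u>1$. So $u_t$ is a Brownian motion with drift, reflected in $[u_1,u_2]$. Call the resulting portfolio $\bar Z$.

The processes

$$e^{-gt}v(\bar Z_t),\qquad\bar\rho^0_t=e^{-gt}v_0(\bar Z_t),\qquad\bar\rho^1_t=e^{-gt}v_1(\bar Z_t)S_t$$

are martingales. Indeed, their $dt$ terms vanish by the equation in (7.2) and its derivatives. The trading terms vanish because of the boundary values of $\bar R$ and $\bar R'$. Their volatilities are bounded. Thus $\bar\rho$ is a price system, with controls

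$$\bar\eta=\frac{\sigma k(w)}{1-w}\in[0,C\sqrt L],\qquad\bar\kappa-\bar\eta=\frac{2\mu}\sigma-\sigma\alpha w\in\Big[0,\frac{2\mu}\sigma\Big].$$

Let $\bar Q$ be the associated measure on $\mathcal F_{T_0}$.

**Step 2: the stationary price.** The mean of $\bar\eta=\sigma(\log\bar R)'$ over $[u_1,u_2]$ is

$$\eta_*=\frac{\sigma L}{u_2-u_1}=\sqrt{\mu L/3}+O(L).$$

Let $\psi$ solve $\frac12\sigma^2\psi''=\bar\eta-\eta_*$ with $\psi'(u_1)=\psi'(u_2)=0$. Then $|\psi'|\le CL$. Under $\bar Q$, the process $u_t$ has volatility $\sigma$ and, apart from the reflection, a drift bounded by $C$.

By Itô's formula for $\psi(u_t)$, the integral $\int_0^{T_0}(\bar\eta-\eta_*)\,dt$ is $O(L)$ plus a stochastic integral with quadratic variation at most $CL^2$. The exponential martingale inequality shows that the hypothesis of Lemma 8(b) holds with $s=\sigma+\sqrt{\mu L/3}$. The bound (5.5) holds because $\bar\eta$ is bounded. Hence

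$$E^{\bar Q}[H]\ge\pi_{\sigma+\sqrt{\mu L/3}}(f)-C\varepsilon_L. \tag{7.3}$$

**Step 3: long horizons.** Now $L$ is fixed, and the positive constants $c_1,c_2,c_3$ may depend on it. By homogeneity, $v_0^{-\gamma/(1-\gamma)}\le c_1v$ on $\mathcal W$.

Start $\bar Z$ and $\bar\rho$ from any $z\in\mathcal W$. Every wealth $G'$ attainable from $z$ at time $\tau$ has $E[\bar\rho^0_\tau G']\le z\cdot\nabla v(z)=\gamma v(z)$. Hölder's inequality gives

$$E[(G')^\gamma]\le E[\bar\rho^0_\tau G']^\gamma\,E\big[(\bar\rho^0_\tau)^{-\gamma/(1-\gamma)}\big]^{1-\gamma}\le c_2e^{g\tau}v(z). \tag{7.4}$$

So the ratio $r(\tau,u)=e^{-g\tau}V(\tau,z)/v(z)$ is bounded.

Following $\bar Z$ for a time $t$, and then nearly optimal strategies, gives $V(\tau+t,z)\ge E[V(\tau,\bar Z_t)]$. Thus

$$r(\tau+t,u)\ge\hat E_u[r(\tau,u_t)],$$

where $\hat E$ uses the density $e^{-gt}v(\bar Z_t)/v(z)$. It follows that $r_*(\tau)=\min_ur(\tau,u)$ increases to a finite limit $r_\infty>0$.

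Under $\hat E$, $u_t$ is a nondegenerate reflected diffusion with smooth drift on a compact interval. Its transition density at time 1 is bounded below by some $c_3$. Hence

$$c_3\int_{u_1}^{u_2}\big(r(\tau,u)-r_*(\tau)\big)\,du\le r_*(\tau+1)-r_*(\tau)\to0.$$

The concave functions $e^{-g\tau}V(\tau,\cdot)$ therefore converge to $r_\infty v$ locally in $L^1$, and so pointwise, in the interior of $\mathcal W$.

For an interior point $z$, concavity along the segment from $z$ to $(x,0)$ gives

$$\limsup_{T\to\infty}e^{-gT}V(T,(x,0))\le r_\infty\big(v(z)+\nabla v(z)\cdot((x,0)-z)\big).$$

Let $z\to\bar z$. The last product tends to zero, since $\bar R(u_2)=1+\lambda_0$. Thus

$$\limsup_{T\to\infty}e^{-gT}V(T,(x,0))\le r_\infty v(\bar z),\qquad\gamma v(\bar z)=xv_0(\bar z). \tag{7.5}$$

**Step 4: the marginal price.** Start $\bar Z$ from cash $x$ again, and let $q>0$. Use (4.1) with $s=T_0$ and $z=\bar Z_{T_0}+(qH,0)$, and take expectations. We have $E[D_{T_0}\cdot\bar Z_{T_0}]\le x\xi=E[D_{T_0}\cdot Z_{T_0}]$. Also $x\xi=\gamma V(T,(x,0))$, and $E[\rho^0_{T_0}H]=\xi\pi(H)$ by Theorem 5. Therefore

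$$E\big[V(T-T_0,\bar Z_{T_0}+(qH,0))\big]\le V(T,(x,0))\Big(1+\frac{q\gamma}{x}\pi(H)\Big).$$

Let $H_q=H$ if $\bar Z_{T_0}+(qH,0)\in\mathcal W$, and $H_q=0$ otherwise. The left side is at least

$$r_*(T-T_0)\,e^{g(T-T_0)}E\big[v(\bar Z_{T_0}+(qH_q,0))\big].$$

Let $T\to\infty$. Using (7.5) and $v(\bar z)=e^{-gT_0}E[v(\bar Z_{T_0})]$, we get

$$\liminf_{T\to\infty}\pi(H)\ge\frac{e^{-gT_0}}{v_0(\bar z)}\,E\Big[\frac{v(\bar Z_{T_0}+(qH_q,0))-v(\bar Z_{T_0})}{q}\Big].$$

The quotient is nonnegative. It tends to $v_0(\bar Z_{T_0})H$ as $q\downarrow0$, because $\bar Z_{T_0}$ is almost surely in the interior of $\mathcal W$. Fatou's lemma gives $\liminf_T\pi(H)\ge E^{\bar Q}[H]$, and (7.3) finishes the proof. □

The Black–Scholes price of a call or a put has a positive derivative in the volatility. Theorems 9 and 10 therefore give the following.

**Corollary 11.** *Let $d=1$ and $\mu>0$, and fix a call or a put with positive strike. Let $\sigma_+(L)$ be the supremum, over all investors, of the implied volatility of its marginal price. Then*

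$$\frac1{\sqrt3}\le\liminf_{L\to0}\frac{\sigma_+(L)-\sigma}{\sqrt{\mu L}}\le\limsup_{L\to0}\frac{\sigma_+(L)-\sigma}{\sqrt{\mu L}}\le\frac1{\sqrt2}.$$

*In particular, the order $\sqrt L$ in Theorem 6 cannot be improved.*
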